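# THE COST OF DOMINATING THE EMPIRICAL DISTRIBUTION FUNCTION UNDER SECOND ORDER STOCHASTIC DOMINANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Rojo and El Barmi (2003) estimate a distribution function $F$ that is dominated in second order by a known $G$. At every point, the integral of their estimator has no greater risk than the integrated empirical distribution function, under every loss that is nondecreasing in the absolute error. This paper determines how accurate a constrained estimator with that property can be. Let $1<p\le\infty$, let $G$ have a bounded density and $2p+1$ moments, and let the density and the $p$th moment of $F$ be bounded by sufficiently large constants. The minimax rate in Kolmogorov distance among all such estimators is $n^{-\min\{1/4,(p-1)/(2p)\}}$, and the Rojo–El Barmi estimator attains it. If domination is required only for convex losses, the rate is $n^{-(p-1)/(2p)}$. It is attained by a new estimator that dominates at every sample size. Without a domination requirement the rate is $n^{-1/2}$. The lower bounds come from finite-sample identities that every dominating estimator must satisfy. In the two-sample problem these identities show that no constrained pair of estimators dominates the empirical pair under all convex losses.

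*Key words and phrases:* Convex loss, increasing concave order, minimax lower bound, universal domination, weak convergence.

## 1. Introduction

An order restriction is usually imposed in the hope that it can only help. For the usual stochastic order this hope is justified. If $F\ge G$ with $G$ known, and $F_n$ is the empirical distribution function of a sample $X_1,\dots,X_n$ from $F$, then $\max(F_n,G)$ obeys the restriction and is nowhere further from $F$ than $F_n$ is (Lo (1987), Rojo and Ma (1996)).

The theory of risk aversion leads to a weaker order. Throughout, $F$ and $G$ have finite means, and
$$H(x)=\int_{-\infty}^xF(t)dt,\qquad K(x)=\int_{-\infty}^xG(t)dt,\qquad H_n(x)=\frac1n\sum_{i=1}^n(x-X_i)_+ .$$
Second order stochastic dominance, written $F<_{SSD}G$, means that
$$H(x)\ge K(x)\quad\text{for all }x.\tag{1.1}$$
For known $G$, Rojo and El Barmi (2003) estimate $F$ by the right derivative $\hat F_n$ of $\hat H_n=\max(H_n,K)$. They observe that $|\hat H_n-H|\le|H_n-H|$. Hence $\tilde H=\hat H_n$ satisfies
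$$E_F\,v(|\tilde H(x)-H(x)|)\le E_F\,v(|H_n(x)-H(x)|)\tag{1.2}$$
for every *loss* $v$, meaning every nondecreasing function on $[0,\infty)$ with $v(0)=0$. This is universal domination in the sense of Hwang (1985), with no strict inequality demanded. They also prove consistency, state a functional limit theorem, and report simulations in which $\hat F_n(x)$ has smaller mean squared error than $F_n(x)$.

El Barmi and Marchev (2009) gave further consistent estimators, and Henzi (2023) extended these to several samples and to covariates. For finitely many samples from Lipschitz distribution functions with exponential tails, Henzi obtained the uniform rate $n^{-1/4}$ up to a logarithmic factor, and pointed out that it falls short of the rate of $F_n$. The constraint itself does not cause this gap. A distribution function satisfying (1.1) that is nearly closest to $F_n$ in the supremum norm $\|\cdot\|$ lies within $2\|F_n-F\|+1/n$ of $F$.

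The question studied here is whether the rate can be improved while (1.2) is kept. No lower bound for this problem appears in the work just cited. The nearest results in decision theory concern unrestricted models: Brown and Hwang (1989) prove that the usual estimator of a normal mean cannot be universally dominated, and Meeden, Ghosh and Vardeman (1985) prove admissibility of nonparametric estimators under squared error.

Section 2 treats the one-sample problem. It derives identities forced by (1.2), constructs the new estimator, finds the optimal rates, and examines weak convergence. Section 3 treats two samples. Section 4 considers a single loss function and life distributions. All proofs are collected in the Appendix.

## 2. One Sample Problem

Let $G$ be known, with a density bounded by $L_0$, and let $Y$ have distribution $G$. An *estimator* is a distribution function $\tilde F$ that depends measurably on the sample and possibly on an independent randomization. Its integral is denoted by $\tilde H$, and it is *constrained* if $\tilde H\ge K$.

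Let $\mathcal D_n$ consist of the constrained estimators that satisfy (1.2) for every loss, every $x$, and every $F<_{SSD}G$ having a bounded density. No common bound is placed on these densities. Let $\mathcal C_n\supset\mathcal D_n$ be defined in the same way, with convex losses only. Thus $\hat F_n\in\mathcal D_n$. "Almost every sample" refers to Lebesgue measure, together with the law of the randomization.

**Theorem 2.1.** *Fix $n\ge1$ and $x$.*

(a) *If $\tilde F\in\mathcal C_n$ then, for almost every sample,*
$$H_n(x)\le\tilde H(x)\le\max\{H_n(x),2K(x)\}.$$

(b) *If $\tilde F\in\mathcal D_n$, then $\tilde H(x)=H_n(x)$ for almost every sample with $H_n(x)>K(x)$.*

*Both statements also hold for unconstrained estimators with the same domination properties.*

By (b), an estimator in $\mathcal D_n$ must agree with $\hat H_n$ wherever the data satisfy the restriction strictly. It has to repair a violation of (1.1) within the interval where the violation occurs, and on a short interval this takes a large change of slope.

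Part (a) leaves room to spread the repair over a longer interval. To do so, fix $L\ge L_0$ and, for $y$ with $K(y)>0$, put
$$w(y)=\tfrac1{40}\{K(y)/L\}^{1/2},\qquad\kappa(y)=2\{LK(y)\}^{1/2},$$
$$\psi_y(x)=\Big(1-\frac{|x-y|}{w(y)}\Big)_+,\qquad U_y(x)=K(y)+\int_y^x\min\{F_n(t),\kappa(y)\}dt .$$
The quantity $U_y(x)$ estimates a lower bound for $H(x)$ implied by the restriction near $y$. Define
$$H_n^\circ(x)=H_n(x)+\sup_{y:K(y)>0}\psi_y(x)\{U_y(x)-H_n(x)\}_+,\tag{2.1}$$
and let $F_n^\circ$ be its right derivative. The supremum of tents is modeled on the Lipschitz envelope of McShane (1934). The truncation at $\kappa(y)$ keeps $H_n^\circ$ below the ceiling in Theorem 2.1(a).

**Theorem 2.2.** *For every $n\ge1$, $F_n^\circ$ is a constrained estimator with integral $H_n^\circ$. It satisfies* (1.2) *for every convex loss, every $x$, and every $F<_{SSD}G$, with or without a density. If in addition $F$ has a density bounded by $L$, then*
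$$\{E\|F_n^\circ-F\|^2\}^{1/2}\le\frac3{\sqrt n}+43\{LJ_n(F)\}^{1/2},\qquad J_n(F)=\int\min\Big\{F(t),\frac{1-F(t)}n\Big\}dt.\tag{2.2}$$

For $1<p\le\infty$, let $\mathcal F_p$ be the set of $F<_{SSD}G$ with density bounded by $L$ and with $\|X_1\|_p\le M$. When $p=\infty$, read $(p-1)/(2p)$ as $1/2$. The main result follows.

**Theorem 2.3.** *Let $1<p\le\infty$ and $\|Y\|_{2p+1}<\infty$. Let $L$ and $M$ be fixed and sufficiently large, depending on $G$ and $p$. Then, as $n\to\infty$,*
$$\inf_{\tilde F\in\mathcal D_n}\sup_{F\in\mathcal F_p}E\|\tilde F-F\|\asymp n^{-\min\{1/4,\,(p-1)/(2p)\}},\tag{2.3}$$
$$\inf_{\tilde F\in\mathcal C_n}\sup_{F\in\mathcal F_p}E\|\tilde F-F\|\asymp n^{-(p-1)/(2p)}.\tag{2.4}$$
*The rates are attained by $\hat F_n$ and $F_n^\circ$, respectively. The lower bounds remain true with $\sup_xE|\tilde F(x)-F(x)|$ in place of $E\|\tilde F-F\|$. The lower bound of order $n^{-1/4}$ for $\mathcal D_n$ holds at a single $F$ that does not depend on $n$.*

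Thus the rate of $\hat F_n$ over $\mathcal F_p$ cannot be improved without giving up part of (1.2). Giving up the nonconvex losses helps exactly when $p>2$, and restores the rate $n^{-1/2}$ only when $p=\infty$.

The theorem also limits what can be inferred from the simulations of Rojo and El Barmi. At one fixed $F$, every estimator in $\mathcal D_n$ has mean squared error at least of order $n^{-1/2}$ at some point, while that of $F_n$ never exceeds $1/(4n)$.

The fixed $F$ just mentioned has $H=K$ at some points. Strict inequality does not always remove the difficulty.

**Theorem 2.4.** *Let $F<_{SSD}G$ have a density bounded by $L$. Put $\ell=\inf\{x:F(x)>0\}$, and suppose that $H>K$ on $(\ell,\infty)$.*

(a) *Suppose that $F$ has finite variance and the same mean as $G$, and that $\{G(x)-F(x)\}/\{H(x)-K(x)\}\to\infty$ as $x\to\infty$. Then $\sqrt n\|\tilde F-F\|$ is not bounded in probability for any sequence of estimators $\tilde F\in\mathcal D_n$.*

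(b) *If $\ell>-\infty$, then $\sqrt n\|F_n^\circ-F_n\|\to0$ in probability. Hence $\sqrt n(F_n^\circ-F)$ has the same weak limit as the empirical process.*

The last condition in (a) holds when the means agree, $1-G=o(1-F)$, and the hazard rate of $F$ tends to infinity. Indeed, in that case $H(x)-K(x)\le\int_x^\infty(1-F)=o(1-F(x))$.

One example is $F=N(0,1.21)$ and $G=N(0,1)$, a pair from the simulation study of Rojo and El Barmi. It satisfies the hypotheses of their Theorem 2.3. That theorem therefore fails in the uniform metric on the whole line, and no other member of $\mathcal D_n$ repairs it. Their consistency theorem and pointwise limit are not affected. For Weibull distributions $F$ and $G$ with shapes 2 and 3 and equal means, both (a) and (b) apply.

## 3. Two Sample Problem

Now let $G$ be unknown, and let $G_k$ be the empirical distribution function of an independent sample of size $k$ from $G$. Rojo and El Barmi claim (1.2) only for one sample. The next theorem shows that it has no two-sample analogue.

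**Theorem 3.1.** *Let $n,k\ge1$, and let $\tilde F$ be based on both samples. Suppose that* (1.2) *holds for every convex loss, every $x$, and every pair $F<_{SSD}G$ with bounded densities. Then $\tilde F=F_n$ for almost every pair of samples. Likewise, an estimator $\tilde G$ with the corresponding property equals $G_k$ almost everywhere.*

The empirical pair violates (1.1) on a set of positive measure. Hence no pair obeying (1.1) has both domination properties.

## 4. Extensions and Generalizations

The definitions of $\mathcal C_n$ and $\mathcal D_n$ involve many losses, and also distributions outside $\mathcal F_p$. When $G$ rises linearly from a finite endpoint, as uniform and exponential distributions do, the lower bound in (2.4) needs much less.

**Theorem 4.1.** *Under the assumptions of Theorem* 2.3, *suppose that $G(0)=0$ and that $G(t)\ge\beta t$ for some $\beta>0$ and all small $t>0$. Fix one loss $v$ that is positive on $(0,\infty)$. There is a $c>0$ such that, for large $n$, every constrained estimator satisfying* (1.2) *for this $v$, at $x=0$, for all $F\in\mathcal F_p$, has*
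$$\sup_{F\in\mathcal F_p}E\|\tilde F-F\|\ge c\,n^{-(p-1)/(2p)}.$$

For such $G$, therefore, (2.4) is also the optimal rate under squared error domination alone. The optimal rate under a single loss for general $G$ is not determined here.

For lifetimes it is natural to ask for (1.2) only when $F(0)=0$.

**Theorem 4.2.** *Let $G(0)=0$. If* (1.2) *is required only of those $F$ that also satisfy $F(0)=0$, then Theorem* 2.1 *still holds for almost every sample in $(0,\infty)^n$.*

The lower bound $n^{-1/4}$ and Theorem 2.4(a) then carry over to life distributions with the same proofs. On the other hand, $J_n(F)\le EX_1/n\le EY/n$ for such $F$. By (2.2), the Kolmogorov risk of $F_n^\circ$ is at most $\{3+43(L\,EY)^{1/2}\}n^{-1/2}$ at every life distribution $F<_{SSD}G$ with density bounded by $L$.

## Appendix

Write $v_c(t)=(t-c)_+$ for $c\ge0$. Every convex loss is an integral of the $v_c$ against a nonnegative measure.

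**Proof of Theorem 2.1.** The argument $x$ is often suppressed. Fix $R>|x|$. Let $Q_D$ be the law of $-2|Y|-D$ and, for a law $P$ on $[-R,R]$, put $F_{P,D}=\frac14P+\frac34Q_D$.

The integral of $F_{P,D}$ at a point $t\le0$ is at least $\frac34E(2t-2Y)_+\ge K(t)$. At $t>0$ it is at least $t+3D/4-R/4$ by Jensen's inequality, whereas $K(t)\le t+E|Y|$. So $F_{P,D}<_{SSD}G$ for all large $D$, uniformly in $P$.

*The lower bound in* (a). For $0<u\le H$, apply (1.2) to $v_c$ with $c=H-u$. Since $v_c(|z-H|)=(u-z)_++(z-2H+u)_+$,
$$E(u-\tilde H)_+\le E(u-H_n)_++E(H_n-2H+u)_+.\tag{A.1}$$
Take $F=F_{P,D}$, where $P$ has a bounded density, and let $D\to\infty$ with $u$ fixed. Here $2H\ge3(x+D)/2$, while $H_n\le D+2R+2n^{-1}\sum|Y_i|$ for independent copies $Y_i$ of $Y$. So the last term of (A.1) tends to zero.

With probability $4^{-n}$ all observations come from $P$. Otherwise $H_n\ge(x+D)/n>u$ for large $D$. It follows that
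$$E_P(u-\tilde H)_+\le E_P(u-H_n)_+.\tag{A.2}$$

Next send an exponential tilt to infinity, as in the admissibility arguments of Birnbaum (1955) and Stein (1956). Let $P_\lambda$ have density proportional to $\exp\{\lambda(x-t)_+\}$ on $[-R,R]$. The joint density is proportional to $e^{\lambda nH_n}$, so (A.2) gives
$$\int_{[-R,R]^n}(u-\tilde H)_+\,e^{\lambda n(H_n-u)}\le u(2R)^n,$$
with the integrand averaged over the randomization. Letting $\lambda\to\infty$ shows that $\tilde H\ge u$ almost everywhere on the part of the cube where $H_n>u$. Taking all rational $u$ and all large integers $R$ gives $\tilde H\ge H_n$ almost everywhere.

*The upper bound in* (a). For $0<\eta<1$, let $F=(1-\eta)G+\eta\,G*N(0,1)$. This law satisfies (1.1) and has a positive bounded density. With $c=H$, (1.2) reads
$$E(\tilde H-2H)_+\le E(H_n-2H)_+<\infty .$$
Since $\tilde H\ge H_n$, the two integrands agree almost everywhere. Hence $\tilde H\le\max(H_n,2H)$. Let $\eta\to0$ along a sequence.

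*Part* (b). Fix $\delta>0$, and put
$$h(s)=\frac1n\sum_{j=1}^n(x-s_j)_+,\qquad S=\{s\in[-R,R]^n:h(s)\ge K(x)+\delta\}.$$
Note that $h\le2R$ on $S$. For $s\in S$ and $0<\eta<\min(1,\delta/2)$, let $\pi_j$ be the uniform law on $[s_j-\eta,s_j+\eta]$, and let $P=n^{-1}\sum\pi_j$.

Fix $D$ so large that $F_{P,D}<_{SSD}G$ for all laws $P$ on $[-R-1,R+1]$, and that $3(x+D)/4\ge2R$. The integral of $F_{P,D}$ at $x$ then lies in $[2R,C]$, with $C$ independent of $s$ and $\eta$. So there is an $\alpha\in[\delta/C,1]$ for which
$$F=(1-\alpha)G+\alpha F_{P,D}\quad\text{has}\quad H(x)=h(s).$$
This $F$ satisfies (1.1) and has a bounded density. Give an observation the label $j$ if it comes from $\pi_j$. Each label has probability at least $\alpha_0=\delta/(4nC)$.

Let $B=\{|H_n-h(s)|\le\eta\}$ and $\tilde B=\{|\tilde H-h(s)|\le\eta\}$. The loss $I_{\{t>\eta\}}$ in (1.2) gives
$$\Pr(B\setminus\tilde B)\le\Pr(\tilde B\setminus B).$$
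Let $b(t)$ be the conditional probability that $\tilde H>H_n+\delta$ given the sample $t$. Let $b_\eta(s)$ be its average over the cube with center $s$ and side $2\eta$. If $X_j$ has label $j$ for every $j$, then $B$ occurs. Thus $\Pr(B\setminus\tilde B)\ge\alpha_0^nb_\eta(s)$.

On $\tilde B\setminus B$, part (a) forces $H_n<h(s)-\eta$. Therefore some label $j$ with $s_j<x$ is absent. On the event that $j$ is absent, the law of the sample is bounded by the $n$-fold product of
$$G+Q_D+n^{-1}\sum_{i\ne j}\pi_i .$$
This measure has mass at most 3 and does not involve $s_j$. For a given value of $\tilde H$ and given $s_i$, $i\ne j$, the set of $s_j<x$ with $|\tilde H-h(s)|\le\eta$ has length at most $2n\eta$. Summing over $j$ and using Fubini's theorem,
$$\alpha_0^n\int_Sb_\eta(s)ds\le2n^23^n(2R)^{n-1}\eta .$$
As $\eta\to0$, $b_\eta\to b$ locally in $L^1$. Hence $\int_Sb=0$. Let $\delta\to0$ and $R\to\infty$. The constraint $\tilde H\ge K$ was not used anywhere. ∎

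The proof of Theorem 2.2 needs a comparison of the two binomial tails.

**Lemma A.1.** *Let $N$ be binomial$(n,\theta)$ with $0<\theta\le1$, and let $W=N/(n\theta)-1$. For every convex loss $\Gamma$,*
$$E\,\Gamma(\min(|W|,1))\le E\,\Gamma(4W_-).$$

**Proof.** Assume $\theta<1$, and put $\mu=n\theta$, $\nu=n-\mu$ and $\xi=N-\mu$. The first step is to show that
$$E[\xi;\xi>4s]\le2E[-\xi;\xi\le-s],\qquad0<s\le\mu/4.\tag{A.3}$$
The left side vanishes unless $4s<\nu$, so assume this. Then $\tau=1/\mu+1/\nu$ satisfies $\tau s\le1/2$.

De Moivre's identity (see Diaconis and Zabell (1991)) states that, for $0\le k<n$,
$$m(k):=E[\xi;N>k]=E[-\xi;N\le k]=\mu\binom{n-1}k\theta^k(1-\theta)^{n-k}.$$
Thus $m(k)/m(k-1)=(1-u/\nu)/(1+u/\mu)$, where $u=k-\mu$. The ratio of the two expectations in (A.3) is the product of these factors over the integers $k$ with $-s<u\le4s$. The logarithm of a factor is at most $\frac43\tau|u|$ if $u\le0$, and at most $-\frac23\tau u$ if $u>0$.

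The first factor with $u\le0$, if there is one, contributes at most $2/3$ to the logarithm. Further such factors occur only if $s>1$. In that case their values of $|u|$ sum to at most $s^2/2$, while the positive values of $u$ sum to at least $(4s-1)^2/2\ge s^2$. So the product is at most $e^{2/3}<2$, which proves (A.3).

In terms of $W$, (A.3) says that $E[W;W>r]\le2E[W_-;4W_-\ge r]$ for $0<r\le1$. The function $\gamma(r)=\Gamma(r)/r$ is nonnegative, continuous and nondecreasing on $(0,\infty)$. Integrating against $d\gamma$ and using $EW_+=EW_-$,
$$E\,\Gamma(\min(W_+,1))\le E[W_+\gamma(\min(W_+,1))]\le2E[W_-\gamma(4W_-)]=\tfrac12E\,\Gamma(4W_-).$$
Adding $E\,\Gamma(W_-)\le\frac14E\,\Gamma(4W_-)$ completes the proof. ∎

**Proof of Theorem 2.2.** Multiplying the observations by $L$ reduces the proof to $L=1$. Put $\varepsilon=1/40$ and $\rho=\sqrt K$, so that $w=\varepsilon\rho$ and $\kappa=2\rho$. The density bound gives $K\ge G^2/2$. Hence $\kappa\ge G$, and $\rho$ is Lipschitz with constant at most 1. Consequently, whenever $\psi_y(x)>0$,
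$$\rho(y)\le\frac{\rho(x)}{1-\varepsilon},\qquad U_y(x)\le(1+2\varepsilon)K(y).\tag{A.4}$$
Moreover,
$$a_y:=H(x)-K(y)-\int_y^x\min\{F(t),\kappa(y)\}dt\ge0.\tag{A.5}$$
For $y\le x$ this follows from $H(y)\ge K(y)$. For $y>x$, choose $z\in[x,y]$ with $F\le\kappa(y)$ on $[x,z)$ and $F\ge\kappa(y)$ on $(z,y]$. Then $a_y=H(z)-K(y)+\kappa(y)(y-z)\ge H(z)-K(z)$. Thus (A.5) uses (1.1) only between $x$ and $y$.

*Step 1: $F_n^\circ$ is a constrained estimator.* Extend the expression under the supremum in (2.1) by zero where $K(y)=0$. By (A.4), it is jointly continuous and vanishes unless $|x-y|\le\varepsilon\rho(x)/(1-\varepsilon)$. So the supremum is attained and $H_n^\circ$ is continuous. Taking $y=x$ gives $H_n^\circ\ge\hat H_n\ge K$. Also,
$$T_y:=H_n+\psi_y(U_y-H_n)\le H_n^\circ .$$

A continuous function is convex if, at each point, it is touched from below by a function that is convex near that point. Indeed, otherwise subtracting a chord would produce a leftmost interior maximum, where no such function exists.

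Where $H_n^\circ(x)=\hat H_n(x)$, the function $\hat H_n$ serves. Elsewhere $H_n^\circ(x)=T_y(x)$ for some $y$ with $0<|x-y|<w(y)$, and there are two cases.

If $y<x$, the right derivative of $T_y$ near $x$ is
$$\min\{F_n,\kappa(y)\}+(1-\psi_y)\{F_n-\kappa(y)\}_++(H_n-U_y)/w(y),$$
and all three terms are nondecreasing.

If $y>x$, then $F_n(x)<\kappa(y)$. Otherwise $U_y(x)=K(y)-\kappa(y)(y-x)\le K(x)$, which would give $T_y(x)\le\hat H_n(x)$. So $U_y-H_n$ is constant near $x$, and $T_y$ is $H_n$ plus an affine function there.

Thus $H_n^\circ$ is convex. By (A.4), $H_n^\circ\le\max(H_n,2K)$, which tends to zero at $-\infty$. Since $U_y(x)\le K(x)+|x-y|$, and $|x-y|=O(\sqrt x)$ when $\psi_y(x)>0$, also $H_n^\circ(x)/x\to1$ at $+\infty$. Therefore $F_n^\circ$ is a distribution function with integral $H_n^\circ$.

*Step 2: domination.* Fix $x$ and $c\ge0$. If $K(x)=0$, then $H_n^\circ(x)=H_n(x)$ by (A.4). Assume $K(x)>0$, and put
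$$\bar\rho=\rho(x)/(1-\varepsilon),\qquad I=[x-\varepsilon\bar\rho,\,x+\varepsilon\bar\rho].$$
For $t\in I$,
$$H(t\wedge x)\ge K(t\wedge x)\ge(1-2\varepsilon)^2\bar\rho^2\ge32\varepsilon\bar\rho^2.\tag{A.6}$$
In particular $F(t)>0$. Define
$$W_t=\frac{F_n(t)}{F(t)}-1,\qquad V=2\bar\rho\int_I\min(|W_t|,1)dt .$$
Considering $F(t)\le\kappa$ and $F(t)>\kappa$ separately shows that, for every $\kappa>0$,
$$|\min\{F_n(t),\kappa\}-\min\{F(t),\kappa\}|\le\kappa\min(|W_t|,1).$$
Hence $|U_y(x)-H(x)+a_y|\le V$ whenever $\psi_y(x)>0$.

Let $Z=H_n(x)-H(x)$, $Z^\circ=H_n^\circ(x)-H(x)$, and
$$\Gamma(u)=\sup_y\psi_y(x)(u-a_y-c)_+ .$$
This function is nonrandom, convex and nondecreasing, and $0\le\Gamma(u)\le(u-c)_+$ by (A.5).

Either $Z^\circ=Z$, or $Z^\circ=\{1-\psi_y(x)\}Z+\psi_y(x)\{U_y(x)-H(x)\}$ for some $y$. Convexity therefore bounds the harm done in the upper tail:
$$(Z^\circ-c)_+-(Z-c)_+\le\Gamma(V).$$
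Since $Z^\circ-Z\ge\sup_y\psi_y(x)(-Z-V-a_y)_+$, the gain in the lower tail is
$$(-Z-c)_+-(-Z^\circ-c)_+=\min\{(-Z-c)_+,\,Z^\circ-Z\}\ge\Gamma(-Z-V).$$
Also $2\Gamma(-Z/2)\le\Gamma(-Z-V)+\Gamma(V)$. Together these give
$$v_c(|Z^\circ|)-v_c(|Z|)\le2\Gamma(V)-2\Gamma(-Z/2).\tag{A.7}$$

For $t\in I$ with $F(t)<1$, one has $E[Z\mid F_n(t)]=d_tW_t$, where
$$d_t=F(t)\big\{E[(x-X_1)_+\mid X_1\le t]-E[(x-X_1)_+\mid X_1>t]\big\}.$$
If $t\ge x$, then $d_t=H(x)$. If $t<x$, the first conditional mean equals $H(t)/F(t)+x-t$ and the second is at most $x-t$. So $d_t\ge H(t\wedge x)$ in both cases. Lemma A.1, (A.6) and the conditional Jensen inequality now give
$$E\,\Gamma(4\varepsilon\bar\rho^2\min(|W_t|,1))\le E\,\Gamma(-16\varepsilon\bar\rho^2W_t)\le E\,\Gamma(-d_tW_t/2)\le E\,\Gamma(-Z/2).$$
If $F(t)=1$, the left side is zero and the bound is trivial.

Since $V$ is the average over $I$ of $4\varepsilon\bar\rho^2\min(|W_t|,1)$, Jensen's inequality yields $E\Gamma(V)\le E\Gamma(-Z/2)$. By (A.7), (1.2) holds for $v_c$, and hence for all convex losses.

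*Step 3: the error bound.* Let $F$ have density at most 1. By right continuity, it suffices to consider points $x$ at which $F_n^\circ$ and $F_n$ are continuous. If $H_n^\circ(x)=H_n(x)$, then $F_n^\circ(x)=F_n(x)$, because $H_n^\circ\ge H_n$.

Otherwise $H_n^\circ(x)=T_y(x)$ with $\psi_y(x)>0$ and $U_y(x)>H_n(x)$, and $F_n^\circ(x)$ lies between the one-sided derivatives of $T_y$ at $x$. Put $z=x\vee y$. Since $U_y(x)-H_n(x)=K(y)-H_n(y)-\int_y^x\{F_n-\kappa(y)\}_+$,
$$|F_n^\circ(x)-F_n(x)|\le40\,\frac{K(y)-H_n(y)}{\rho(y)}+2\{F_n(z)-\kappa(y)\}_+.\tag{A.8}$$

With $0/0=0$, define
$$\chi(z)^2=\int_{-\infty}^z\frac{(F-F_n)_+^2}{F}\,dt,\qquad\Delta(z)=\sup_{t\le z}|F_n(t)-F(t)|.$$
The Cauchy–Schwarz inequality gives $H-H_n\le\chi\sqrt H$, and so $\sqrt H\le\sqrt{H_n}+\chi$. The map $u\mapsto\{u-H_n(y)\}/\sqrt u$ is increasing and $K\le H$. So the first term of (A.8) is at most $40\chi(z)$.

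Next, $H_n(x)<U_y(x)\le(1+2\varepsilon)\rho(y)^2$, so
$$F(z)\le\sqrt{2H(x)}+\varepsilon\rho(y)\le\{\sqrt{2+4\varepsilon}+\varepsilon\}\rho(y)+\sqrt2\chi(z)\le\kappa(y)+\sqrt2\chi(z).$$
Therefore
$$|F_n^\circ(x)-F_n(x)|\le43\chi(z)+2\Delta(z).\tag{A.9}$$

Since $E(F-F_n)_+^2\le\min\{F^2,F(1-F)/n\}$, it follows that $E\chi(\infty)^2\le J_n(F)$. The inequality $\Pr(\|F_n-F\|>t)\le2e^{-2nt^2}$ of Massart (1990) gives $E\|F_n-F\|^2\le1/n$. Now (2.2) follows from (A.9). ∎

**Proof of Theorem 2.3.** *Upper bounds.* Put $D=Mn^{1/p}$. For $F\in\mathcal F_p$,
$$J_n(F)\le H(-D)+(D+M)/n\le3Mn^{1/p-1}.$$
So (2.2) gives the upper bound in (2.4).

For $\hat F_n$, let $\delta_n=\|H_n-H\|\ge\|\hat H_n-H\|$. Compare $\hat F_n$ with the difference quotients of the convex function $\hat H_n$, as in Henzi (2023, Proposition 3.1). This gives
$$\|\hat F_n-F\|\le\inf_{h>0}(Lh/2+2\delta_n/h)=2(L\delta_n)^{1/2}.$$
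One can write $x_+-(x-t)_+=t\,\omega_x(t)$, with $\omega_x$ nonincreasing and taking values in $[0,1]$. Let $\sigma_i$ be independent random signs and $q=\min(p,2)$. Symmetrization, summation by parts over the order statistics, and Doob's $L^2$ inequality give
$$E\delta_n\le\frac2nE\max_k\Big|\sum_{i\le k}\sigma_iX_{(i)}\Big|\le\frac4nE\Big(\sum X_i^2\Big)^{1/2}\le\frac4nE\Big(\sum|X_i|^q\Big)^{1/q}\le4Mn^{1/q-1}.$$
This proves the upper bound in (2.3).

*Lower bounds.* Let $x_1=x_0+h$. Suppose that, almost surely on an event $B$, $\tilde H(x_0)\ge H_n(x_0)+A$ and $\tilde H(x_1)=H_n(x_1)$. Then $\int_{x_0}^{x_1}|\tilde F-F_n|\ge A$ on $B$, and therefore
$$\sup_xE|\tilde F(x)-F(x)|\ge\Pr(B)A/h-n^{-1/2}.\tag{A.10}$$

(i) *The bound $n^{-1/4}$ for $\mathcal D_n$.* Choose $x_0$ with $G(x_0)=1/2$, and let
$$F(t)=\min\{1,\,G(t)+L_0(t-x_0)_+\}.$$
Then $F\in\mathcal F_p$ for large $L$ and $M$. Put $A=n^{-1/2}$ and $h=(6A/L_0)^{1/2}$. Here $H(x_0)=K(x_0)$ and, for large $n$, $H(x_1)=K(x_1)+3A$. Let
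$$B=\{-2A<H_n(x_0)-H(x_0)<-A,\ \ h\|F_n-F\|\le A\}.$$
By the central limit theorem, $\Pr(B)$ has a positive limit. On $B$, the constraint gives $\tilde H(x_0)\ge H_n(x_0)+A$. Also $H_n(x_1)>K(x_1)$, so Theorem 2.1(b) gives $\tilde H(x_1)=H_n(x_1)$. Since $A/h\asymp n^{-1/4}$, (A.10) gives the bound.

(ii) *The bound for $\mathcal C_n$ when $p<\infty$.* The construction hides a mass $1/n$ at a distance of order $n^{1/p}$. This device comes from the estimation of means (Bahadur and Savage (1956), Devroye, Lerasle, Lugosi and Oliveira (2016)).

Put $A=n^{1/p-1}$ and $h=(2A/L_0)^{1/2}$. Choose $x_0$ and $z$ with $K(x_0)=A$ and $G(z)=1/n$. Since $G^2\le2L_0K$, one has $G(x_0)\le L_0h$, and hence $K(x_1)\le4A$. Let $F=\min(1,\Phi_1+\Phi_2)$, where
$$\Phi_1(t)=\min\{G(t+4nA),1/n\},\qquad\Phi_2(t)=\min\{10L_0(t-x_0)_+,\,G(t)+10L_0h\}.$$
This is a distribution function with density at most $11L_0$. It satisfies $F\ge G$ on $(-\infty,z]$ and on $[x_1,\infty)$. Also $\Phi_1=1/n$ on $[z-4nA,z]$, so $H(z)\ge4A\ge K(x_1)$. These facts imply (1.1).

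As for the moments, $E(X_1)_+^p$ is bounded in $n$, because $x_1$ is bounded above and $F\ge G$ beyond $x_1$. From $F\le\Phi_1+G+10L_0hI_{[x_0,\infty)}$,
$$E(X_1)_-^p\le E[\,|Y-4nA|^p;Y\le z]+E|Y|^p+10L_0h\,(x_0)_-^p .$$
The first term is bounded because $(nA)^p=n$. The last is bounded because $A=K(x_0)\le E|Y|^{2p+1}|x_0|^{-2p}$ when $x_0<0$. Thus $F\in\mathcal F_p$ for large $L$ and $M$.

Let $B$ be the event that all observations exceed $x_0$ and that $h\|F_n-F\|\le2A$. Since $F(x_0)\le1/n$ and $\sqrt nA/h\to\infty$, $\liminf\Pr(B)\ge e^{-1}$. On $B$, $H_n(x_0)=0$ and $\tilde H(x_0)\ge A$. For large $n$, also
$$H_n(x_1)\ge5L_0h^2-2A=8A\ge2K(x_1).$$
So $\tilde H(x_1)=H_n(x_1)$ by Theorem 2.1(a). Now (A.10) applies with $A/h\asymp n^{-(p-1)/(2p)}$.

(iii) *The bound $n^{-1/2}$ when $p=\infty$.* This holds for all estimators. With $F$ as in (i), compare the mixtures $(1-\theta)G+\theta F$ for $\theta=1/2$ and $\theta=1/2+n^{-1/2}/4$. They differ by a constant multiple of $n^{-1/2}$ at $x_0+1/(4L_0)$. The total variation distance between their sample laws is at most that between the corresponding Bernoulli samples, which stays away from one. The usual two-point argument gives the bound.

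Since $\mathcal D_n\subset\mathcal C_n$, (i)–(iii) give both lower bounds. ∎

**Proof of Theorem 2.4.** (a) The positive function $\Theta=H-K$ satisfies $\Theta\to0$ and $(\log\Theta)'\to-\infty$ at $+\infty$. So for large $n$ there are $s_n<t_n$, tending to infinity, with
$$\Theta(s_n)=4n^{-1/2},\qquad\Theta(t_n)=n^{-1/2},\qquad t_n-s_n\to0 .$$
Use $(x-X)_+=x-X+(X-x)_+$ and the finite variance. They show that $\sqrt n(H_n-H)$ equals $\sqrt n(EX_1-\bar X)+o_P(1)$ at both $s_n$ and $t_n$.

With probability bounded away from zero, both values lie in $(-3,-2)$. On that event $\tilde H(s_n)=H_n(s_n)$ by Theorem 2.1(b), while $\tilde H(t_n)\ge K(t_n)>H_n(t_n)+n^{-1/2}$. Hence $\sqrt n\|\tilde F-F_n\|\ge1/(t_n-s_n)\to\infty$ there. Since $\sqrt n\|F_n-F\|=O_P(1)$, (a) follows.

(b) Take $L=1$, and let $x$ and $y$ be as in (A.8). Since $U_y(x)>H_n(x)$, the argument for (A.5), applied to $F_n$, shows that $H_n<K$ somewhere between $x$ and $y$. Also $|x-y|\le\varepsilon(y-\ell)$, because $\rho(\ell)=0$.

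Fix $\delta>0$ and $\ell<S<T$ with $\kappa(T)\ge1$. With probability tending to one, $H_n>K$ on any given compact subset of $(\ell,\infty)$. So, with probability tending to one, every such pair has $x\vee y\le\ell+\delta$ or $y\ge T$.

In the first case, (A.9) bounds $|F_n^\circ(x)-F_n(x)|$ by $43\chi(\ell+\delta)+2\Delta(\ell+\delta)$. Here $nE\chi(\ell+\delta)^2\le\delta$, and $\sqrt n\Delta(\ell+\delta)$ converges in law to the supremum of the absolute value of a Brownian bridge over $[0,F(\ell+\delta)]$.

In the second case, the last term of (A.8) vanishes. Splitting the Cauchy–Schwarz bound at $S$, the first term is at most
$$40\big[\{H(S)/H(T)\}^{1/2}\chi(S)+\{\chi(\infty)^2-\chi(S)^2\}^{1/2}\big].$$
Here $nE\chi(S)^2\le S-\ell$ and $nE\{\chi(\infty)^2-\chi(S)^2\}\le\int_S^\infty(1-F)$.

Let $n\to\infty$, then $T\to\infty$, then $S\to\infty$ and $\delta\to0$. ∎

**Proof of Theorem 3.1.** Fix $G=N(m,1)$ and regard the second sample as a randomization. Theorem 2.1(a) gives $H_n(x)\le\tilde H(x)\le\max\{H_n(x),2K(x)\}$ almost everywhere. As $m\to\infty$, $K(x)\to0$. So $\tilde H=H_n$ at all rational points, and $\tilde F=F_n$, almost everywhere.

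Let $\tilde K$ and $K_k$ be the integrals of $\tilde G$ and $G_k$. Fix $R>|x|$ and $0<u<x+R$. The law $F=N(-R,1)$ satisfies $F<_{SSD}G$ for every $G$ on $[-R,R]$. Regard the first sample as a randomization, and take $G=P_\lambda$ from the proof of Theorem 2.1.

As $\lambda\to\infty$, $K(x)\to x+R$, while $K_k(x)\le x+R$. So the last term in the analogue of (A.1) vanishes for large $\lambda$, and the analogue of (A.2) holds. The tilting argument then gives $\tilde K(x)\ge K_k(x)$ almost everywhere.

Finally take $F=G=N(m,1)$ and $c=K(x)$. As in Theorem 2.1(a), $\tilde K(x)\le\max\{K_k(x),2K(x)\}$. Let $m\to\infty$. ∎

**Proof of Theorem 4.1.** For $p=\infty$, use (iii) above. Let $p<\infty$, and let $\zeta$ be a gamma variable with shape 2 and mean 1, independent of $Y$. The law $G^+$ of $\zeta Y$ satisfies (1.1) by Jensen's inequality. Its density is positive on $(0,\infty)$ and at most $L_0E\zeta^{-1}=2L_0$. So $G^+\in\mathcal F_p$ for large $L$ and $M$.

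Under $G^+$, $H_n(0)=H(0)=0$. Hence (1.2) forces $\tilde H(0)=0$ for almost every sample in $(0,\infty)^n$.

Now take $F$, $A$ and $x_0>0$ from (ii). With probability at least $(1-1/n)^n$, all observations exceed $x_0$. Then $\tilde H(0)=0$ and $\tilde H(x_0)\ge A$, so $\tilde F(x_0)\ge A/x_0$. For large $n$, $A=K(x_0)\ge\beta x_0^2/2$. Hence $\tilde F(x_0)\ge(\beta A/2)^{1/2}$, whereas $F(x_0)\le1/n$. ∎

**Proof of Theorem 4.2.** For $x\le0$, the law $G^+$ just defined forces $\tilde H(x)=0$. Let $0<x<R$.

For small $\theta$, every distribution function $F$ on $[0,R+1]$ with $F(t)\ge(1-\theta)\min(t/\theta,1)$ for $t\ge0$ satisfies (1.1). Indeed, $F\ge G$ on $[0,1/(2L_0)]$, and for larger $t$,
$$t-H(t)\le\theta(R+2)\le1/(4L_0)\le t-K(t).$$
The proof of Theorem 2.1 now needs three changes.

For the lower bound in (a), define $P_\lambda$ on $[0,R]$. Its distribution function is concave and tends to one at each $t>0$, so it satisfies (1.1) for large $\lambda$. Under $P_\lambda$, $H(x)\to x$ and $H_n(x)\le x$. Thus (A.1) gives (A.2) directly for $0<u<x$ and large $\lambda$.

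For the upper bound in (a), replace $G*N(0,1)$ by $G^+$.

For (b), take $\delta<x$ and restrict $s$ to $[\delta,R]^n$, so that $h(s)\le x-\delta$. Replace $Q_D$ by the uniform law $Q$ on $[0,\theta]$, and $F_{P,D}$ by $\theta P+(1-\theta)Q$. Fix $\theta$ so small that this mixture satisfies (1.1) and that $(1-\theta)(x-\theta)\ge x-\delta$. The weight $\alpha$ exists as before, and each label has probability at least $\theta\delta/(nC)$. The rest is unchanged. ∎
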